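\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}
\title{A Short Proof of the Rate Bounds for Multi-access Coded Caching under PDA and Consecutive Cyclic Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Cheng and Wu studied placement delivery arrays (PDAs) for the cyclic multi-access caching system under the consecutive cyclic placement. They bounded the coded caching gain of every such PDA, and gave two constructions whose gain is within $1$ of the bound. We derive both results, with the same rates and subpacketizations, from one elementary lemma about a permutation of the non-star positions. The bound follows by adding the inequalities of the lemma, and the PDAs are obtained by cutting the cycles of the permutation into blocks. The lemma also gives the exact minimum rate of a PDA under this placement when the subpacketization is unrestricted. Whenever the earlier lower bound and achievable rate differ, the minimum lies strictly between them.
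\end{abstract}

\section{Introduction}
In coded caching, introduced by Maddah-Ali and Niesen \cite{MN}, contents stored in advance allow one broadcast message to serve several users with different requests. The scheme of \cite{MN} splits each file into a number of packets, called the \emph{subpacketization}, that is exponential in the number of users at a fixed memory ratio. Placement delivery arrays (PDAs) \cite{YCTC} turn the search for schemes with fewer packets into a combinatorial problem. This paper concerns that problem for one cyclic pattern of cached contents.

\emph{Notations:}
\begin{itemize}
\item $[a:b]$ is the set of integers $x$ with $a\le x\le b$.
\item Pairs of integers are added and compared coordinatewise, so $(a,b)\le(a',b')$ means $a\le a'$ and $b\le b'$. We write $\bK=(K,K)$.
\item Indices of users, cache-nodes and subfiles are read modulo $K$, also when they index an array. Inequalities always compare integers, not residues.
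\end{itemize}

\subsection{Multi-access caching system}
The $(K,L,M,N)$ system of Hachem, Karamchandani and Diggavi \cite{HKD} has a server holding $N$ unit-size files $W_1,\ldots,W_N$, cache-nodes $C_1,\ldots,C_K$ of size $M$ each, and users $U_1,\ldots,U_K$. User $U_k$ reads $C_k,\ldots,C_{k+L-1}$ and hears the server's error-free broadcast.
\begin{itemize}
\item \textbf{Placement phase:} Before the requests are known, every file is cut into $F$ equal packets and the cache-nodes are filled with packets.
\item \textbf{Delivery phase:} User $U_k$ asks for a file $W_{d_k}$, and the broadcast must let every user decode. The \emph{rate} $R$ is the size of the broadcast for the worst requests.
\end{itemize}

\subsection{Previous Results}
The schemes in \cite{HKD,RK,CWLZC,RK2021} need exponential subpacketization in general. Schemes with $F=K$ for particular parameters appear in \cite{MR,SR,LCWC}. Wang, Cheng and Wu \cite{WCW} introduced the consecutive cyclic placement for all $M=\gamma N/K$ with $\gamma\in[0:\lfloor K/L\rfloor]$. Their main results, restated below as Theorems \ref{th-bound} and \ref{th-scheme}, are a lower bound on the rate of a PDA under this placement and a scheme that meets it for some parameters.

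Later work obtained lower rates by leaving the class of PDAs. Kota and Karamchandani \cite{KK} kept the placement and used local colorings together with MDS codes. For $N\ge K$, Wan, Wei, Cheng and Caire \cite{WWCC} used interference alignment to find the optimal rate under the cyclically $L$-separated placement, which agrees with the consecutive cyclic placement when $\gamma=1$.

\subsection{Contributions}
All our results concern PDAs under the consecutive cyclic placement.
\begin{itemize}
\item We express the condition for two positions to carry the same integer by two inequalities involving one permutation $\tau$ (Lemma \ref{le-key}). Adding such inequalities proves Theorem \ref{th-bound}.
\item We prove Theorem \ref{th-scheme} by one construction for all parameters. The PDA condition is checked by a single chain of inequalities, with no case distinction.
\item We determine the minimum rate over all subpacketizations (Theorem \ref{th-exact}). This closes the gap between the two theorems and is, to our knowledge, new.
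\end{itemize}

Section \ref{sec-pda} recalls PDAs. Section \ref{sec-main} states the theorems and compares our proofs with earlier ones. Section \ref{sec-scheme} contains the lemma and the construction, and Section \ref{sec-concl} is a summary. Three short appendices complete the proofs.

\section{Placement and delivery array}
\label{sec-pda}
\begin{definition}[\cite{YCTC}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $\bP$ with entries in $\{*\}\cup[1:S]$ such that
\begin{itemize}
\item[\textbf{C1:}] every column contains $Z$ stars;
\item[\textbf{C2:}] every element of $[1:S]$ is used;
\item[\textbf{C3:}] whenever distinct positions $(a,k)$ and $(a',k')$ hold the same integer, $\bP(a,k')=\bP(a',k)=*$.
\end{itemize}
It is \emph{$g$-regular} if every integer is used exactly $g$ times. We allow $Z=0$.
\end{definition}

\begin{lemma}[\cite{YCTC}]
\label{le-pda}
Let $\bP$ be a $(K,F,Z,S)$ PDA, and suppose that $U_k$ can read packet $a$ of every file whenever $\bP(a,k)=*$. Then the rate $S/F$ is achievable with subpacketization $F$.
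\end{lemma}

Indeed, for each $s$ the server sends the XOR of the packets $W_{d_k,a}$ with $\bP(a,k)=s$. By C3, each user involved knows all summands but its own. We call $S/F$ the \emph{rate of the PDA}. The number $g_s$ of occurrences of $s$ is the \emph{coded caching gain} of message $s$. By C3, these occurrences lie in distinct columns.

\section{Main results}
\label{sec-main}
Throughout, $M=\gamma N/K$ with $\gamma\in[0:\lfloor K/L\rfloor]$, and the integers $t,m,q,r$ are defined by
\begin{equation}
t=\gamma L,\qquad m=K-t+1,\qquad K=qm+r,\quad 0\le r<m.
\end{equation}
If $t=K$, the placement below gives every user all files, so $R=0$ with $F=K$ and there is nothing to prove. We therefore assume $t<K$, that is, $2\le m\le K+1$.

\begin{definition}[\cite{WCW}]
In the \emph{consecutive cyclic placement}, every file consists of $K$ equal subfiles, and $C_k$ stores the subfiles numbered $k-aL+1$, $a\in[1:\gamma]$, of every file.
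\end{definition}

User $U_k$ then reads subfiles $k-t+1,\ldots,k$ and lacks subfiles $k+1,\ldots,k+m-1$. This is recorded by the $K\times K$ \emph{user-retrieve array} $\bU$, where
\begin{equation}
\label{eq-star}
\bU(j,k)=*\iff j-k\text{ is congruent modulo $K$ to an element of }[m:K].
\end{equation}
Each subfile may be cut into $f\ge1$ packets, so that $F=fK$. A \emph{PDA under the consecutive cyclic placement} is thus a PDA with rows $(i,j)\in[1:f]\times[1:K]$ in which $\bP((i,j),k)=*$ exactly when $\bU(j,k)=*$. In other words, it fills in $f$ stacked copies of $\bU$, and it has $F(K-t)$ integer entries.

\begin{theorem}[{\cite[Theorem 1]{WCW}}]
\label{th-bound}
In a PDA under the consecutive cyclic placement, the coded caching gain of every message is at most
\begin{equation}
g^*=\left\lfloor\frac{2K}{m}\right\rfloor=
\begin{cases}
2q,&\text{if } r\le\lfloor\frac{K-t}{2}\rfloor,\\
2q+1,&\text{otherwise.}
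\end{cases}
\end{equation}
Hence the rate of the PDA is at least $R^*=(K-t)/g^*$.
\end{theorem}

Appendix \ref{app-bound} proves this bound.

\begin{theorem}[{\cite[Theorems 2--4]{WCW}}]
\label{th-scheme}
Let
\begin{equation}
\label{eq-gf}
(g,f)=
\begin{cases}
(2K/m,\ 1),&\text{if } r=0\text{ or }m=2,\\
(2q+1,\ 2q+1),&\text{if } r=m-1\text{ and }m>2,\\
(2q,\ 2q),&\text{otherwise.}
\end{cases}
\end{equation}
Under the consecutive cyclic placement there is a $g$-regular $(K,fK,ft,fK(K-t)/g)$ PDA. Hence the rate $(K-t)/g$ is achievable with subpacketization $fK$.
\end{theorem}

We prove this in Section \ref{sec-proof}. If $2r<m$ or $r=m-1$, then $g=g^*$, so the minimum rate of a PDA under this placement is $R^*$. The next theorem, proved in Appendix \ref{app-exact}, covers all other parameters.

\begin{theorem}
\label{th-exact}
If $m/2\le r\le m-2$, the minimum rate of a PDA under the consecutive cyclic placement, over all $f\ge1$, is
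\begin{equation}
\label{eq-exact}
R_{\mathrm{PDA}}=\frac{2r-m+1}{2q+1}+\frac{2(m-1-r)}{2q}.
\end{equation}
It is attained with subpacketization $2q(2q+1)K$.
\end{theorem}

\begin{remark}
The numerators in \eqref{eq-exact} are positive and add up to $K-t$. So $R_{\mathrm{PDA}}$ lies strictly between the rates in Theorems \ref{th-bound} and \ref{th-scheme}. For $K=6$, $L=3$, $\gamma=1$ the three values are $1<\frac43<\frac32$. The restriction to PDAs matters, since the scheme of \cite{WWCC} has rate $1$ for these parameters.
\end{remark}

The proofs relate to earlier work as follows.
\begin{itemize}
\item \emph{Comparison to the converse in \cite{WCW}:} Proposition 1 there is equivalent to $g_sm\le2K$. It is argued from an extremal configuration of intersecting circular arcs, and two further estimates give $g^*$. Here the inequality is a telescoping sum.

\item \emph{Comparison to the constructions in \cite{WCW}:} Two arrays are defined there entry by entry and verified separately. Each needs a count of occurrences, and the checks of C3 take five and eight cases, several with subcases. The subfiles combined in one of their messages form what we call a block, so this way of grouping subfiles is theirs. What we add is the map $\tau$ and Lemma \ref{le-key}. Since $\tau$ is a permutation, no count is needed, and since it moves both coordinates forward, no cases are needed.

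\item \emph{Comparison to \cite{MR,KK}:} Mahesh and Rajan \cite{MR} already build their first message from two interleaved progressions of difference $m$, and check it by comparing neighboring terms. Their other messages come from an algorithm with four replacement rules. The schemes of \cite{KK}, following \cite{RK2021}, pair the diagonals $j-k=\ell$ and $j-k=m-\ell$, as $\tau$ does, and then invoke a theorem on the local chromatic number. Neither paper proves Theorem \ref{th-bound}.

\item \emph{Classical ideas:} Passing repeatedly to the earliest compatible successor is the usual greedy method for disjoint intervals and circular arcs; see, e.g., \cite{GLL}. The map $\tau$ is the glide reflection familiar from frieze patterns \cite{Cox}. Going around a cycle several times, and the weighted count in Appendix \ref{app-exact}, are standard devices in fractional coloring. We use no theorem from these subjects.
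\end{itemize}

\section{The scheme in Theorem \ref{th-scheme}}
\label{sec-scheme}
\subsection{The successor map}
A \emph{cell} is a pair of integers $c=(j,k)$ with $k<j<k+m$. By \eqref{eq-star}, the non-star positions of $\bU$ are exactly the cells taken modulo $\bK$. Cells $(j,k)$ and $(j',k')$ are \emph{compatible} if $\bU(j,k')=\bU(j',k)=*$. Condition C3 says that any two entries holding the same integer lie at compatible cells, whichever copies of $\bU$ they belong to.

Define the \emph{successor} of a cell by
\begin{equation}
\tau(j,k)=(k+m,\ j).
\end{equation}
This is a bijection of the cells, with inverse $(j,k)\mapsto(k,j-m)$. It commutes with adding $\bK$, so it permutes the non-star positions of $\bU$. With $\ell=j-k\in[1:m-1]$, we have
\begin{equation}
\label{eq-step}
\tau(c)=c+(m-\ell,\ \ell),\qquad \tau^2(c)=c+(m,m).
\end{equation}
In particular $c\le\tau(c)$, and $\tau$ raises the sum of the two coordinates by $m$.

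\begin{lemma}
\label{le-key}
Two cells $c=(j,k)$ and $c'=(j',k')$ are compatible if
\begin{equation}
\label{eq-key}
\tau(c)\le c'\quad\text{and}\quad\tau(c')\le c+\bK.
\end{equation}
The converse holds when $k\le k'\le k+K$.
\end{lemma}
\begin{proof}
Written out, \eqref{eq-key} says that $j'-k$ and $j+K-k'$ both lie in $[m:K]$. By \eqref{eq-star}, compatibility says the same modulo $K$. If $k\le k'\le k+K$, both numbers lie in $[1:K+m-1]$, and the only elements of this range congruent to an element of $[m:K]$ are those of $[m:K]$ itself.
\end{proof}

\subsection{The construction}
\begin{example}
Take $K=5$, $L=2$, $\gamma=1$, so that $m=4$ and $g=f=2$.

\textbf{Step 1.} List the cycles of $\tau$ on the non-star positions of $\bU$:
\begin{align*}
&(2,1),\ (5,2),\ (1,5),\ (4,1),\ (5,4),\ (3,5),\ (4,3),\ (2,4),\ (3,2),\ (1,3);\\
&(3,1),\ (5,3),\ (2,5),\ (4,2),\ (1,4).
\end{align*}

\textbf{Step 2.} Go around each cycle twice, once in each copy of $\bU$.

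\textbf{Step 3.} Write $1,1,2,2,\ldots,15,15$ along the way. The two copies become
\[
\begin{pmatrix}
*&*&5&13&2\\ 1&*&*&4&12\\ 11&5&*&*&3\\ 2&12&4&*&*\\ {*}&1&11&3&*
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
*&*&10&15&7\\ 6&*&*&9&14\\ 13&10&*&*&8\\ 7&15&9&*&*\\ {*}&6&14&8&*
\end{pmatrix}.
\]
Stacked, they form a $2$-regular $(5,10,4,15)$ PDA of rate $\frac32$.
\end{example}

The same steps work for all parameters.

\begin{construction}
\label{con}
Fix $f\ge1$. For each cycle $\mathcal O$ of $\tau$ on the non-star positions of $\bU$, choose a positive divisor $g_{\mathcal O}$ of $f|\mathcal O|$. Go around $\mathcal O$ exactly $f$ times, making the $i$th lap in the $i$th copy of $\bU$. Cut this list of $f|\mathcal O|$ positions into \emph{blocks} of $g_{\mathcal O}$ consecutive positions, and fill each block with a new integer.
\end{construction}

\begin{theorem}
\label{th-con}
Construction \ref{con} gives a PDA under the consecutive cyclic placement, provided that
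\begin{equation}
\label{eq-fit}
\tau^{g_{\mathcal O}}(c)\le c+\bK\quad\text{for every cycle $\mathcal O$ and every cell $c$ representing a position in $\mathcal O$.}
\end{equation}
\end{theorem}

The verification is in Appendix \ref{app-con}.

\subsection{Proof of Theorem \ref{th-scheme}}
\label{sec-proof}
Take $g$ and $f$ from \eqref{eq-gf}, and put $g_{\mathcal O}=g$ for every cycle. Here $g\ge1$, because $q=0$ forces $m=K+1$ and $r=m-1$. By \eqref{eq-step}, $2q$ steps of $\tau$ add $qm=K-r$ to each coordinate, and one more step adds at most $m-1$. In the last two cases of \eqref{eq-gf} this gives \eqref{eq-fit}, and $g$ divides $f|\mathcal O|$ because $f=g$.

In the first case, \eqref{eq-step} gives $\tau^g(c)=c+\bK$; for $m=2$, note that $\tau(c)=c+(1,1)$. Fewer than $g$ steps raise the coordinate sum by less than $2K$, so they cannot close a cycle. Thus $|\mathcal O|=g$, and $f=1$ is allowed.

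By Theorem \ref{th-con} we obtain a PDA. Its $fK(K-t)$ integer entries form blocks of size $g$, so it is $g$-regular with $S=fK(K-t)/g$. Lemma \ref{le-pda} gives the rate. \hfill$\square$

\begin{remark}
When $m$ divides $K$, the PDA has a closed form: label each non-star position $(j,k)$ by the unordered pair $\{j\bmod m,\ k\bmod m\}$. Indeed, $\tau$ preserves this pair, all $\binom m2$ pairs occur, and there are $K(m-1)/g=\binom m2$ cycles.
\end{remark}

\section{Conclusion}
\label{sec-concl}
Under the consecutive cyclic placement, the PDA condition is a pair of inequalities for the map $\tau(j,k)=(k+m,j)$. Their necessity gives the bound of Wang, Cheng and Wu, and their sufficiency gives PDAs with the parameters of that paper. Used together, the two directions determine the minimum rate of a PDA under this placement. We have not determined the least subpacketization at which this minimum is attained.

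\appendices
\section{Proof of Theorem \ref{th-bound}}
\label{app-bound}
Let an integer occur $h$ times. Its occurrences lie in distinct columns. Starting from any one of them, we can therefore represent them by cells $c_u=(j_u,k_u)$ with $k_0<k_1<\cdots<k_{h-1}<k_0+K$. Put $c_h=c_0+\bK$. Then
\begin{equation}
\label{eq-chain}
\tau(c_u)\le c_{u+1},\qquad u\in[0:h-1].
\end{equation}
For $h\ge2$ this follows from C3 and Lemma \ref{le-key}. For $h=1$ it follows from \eqref{eq-step} and $m-1\le K$.

The coordinate sum thus grows by at least $m$ from $c_u$ to $c_{u+1}$, and by exactly $2K$ from $c_0$ to $c_h$. Hence $hm\le2K$, that is, $h\le g^*$. Counting the integer entries gives $F(K-t)\le Sg^*$, so $S/F\ge R^*$. The two expressions for $g^*$ agree because $2K/m=2q+2r/m$, and $2r<m$ means $2r\le K-t$. \hfill$\square$

\section{Proof of Theorem \ref{th-con}}
\label{app-con}
The cycles partition the non-star positions of $\bU$, so every non-star position of every copy is filled exactly once. Conditions C1 and C2 hold by construction. A block of size $h=g_{\mathcal O}$ lies at cells $c,\tau(c),\ldots,\tau^{h-1}(c)$. The sequence $\tau^u(c)$ is increasing in $u$, so for $0\le u<v<h$, condition \eqref{eq-fit} gives
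\[
\tau^{u+1}(c)\le\tau^v(c)\le\tau^{v+1}(c)\le\tau^h(c)\le c+\bK\le\tau^u(c)+\bK.
\]
This chain contains \eqref{eq-key} for the cells $\tau^u(c)$ and $\tau^v(c)$. They are compatible by Lemma \ref{le-key}, which proves C3. \hfill$\square$

\section{Proof of Theorem \ref{th-exact}}
\label{app-exact}
Here $q\ge1$ and $g^*=2q+1$. Call a cell $c=(j,k)$ \emph{central} if $\tau^{2q+1}(c)\le c+\bK$. By \eqref{eq-step}, this means $m-r\le j-k\le r$. So each column of $\bU$ has $2r-m+1$ central positions and $2(m-1-r)$ other non-star positions.

\emph{Lower bound.} Suppose that an integer occurs $2q+1$ times. The map $\tau$ preserves $\le$, so iterating \eqref{eq-chain} gives $\tau^{2q+1}(c_0)\le c_0+\bK$. Since $c_0$ was an arbitrary occurrence, all occurrences are central. Together with Theorem \ref{th-bound}, this shows that $g_s\le2q+1$ for every $s$, and $g_s\le2q$ if $s$ occurs at a non-central cell. Give each entry equal to $s$ the weight $1/g_s$. The weights add up to $S$, and therefore
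\[
S\ge fK\left(\frac{2r-m+1}{2q+1}+\frac{2(m-1-r)}{2q}\right)=F R_{\mathrm{PDA}}.
\]

\emph{Achievability.} The map $\tau$ replaces $j-k$ by $m-(j-k)$, so either all positions of a cycle are central or none is. Apply Construction \ref{con} with $f=2q(2q+1)$, taking $g_{\mathcal O}=2q+1$ on central cycles and $g_{\mathcal O}=2q$ on the others. Condition \eqref{eq-fit} holds on the former by definition, and on the latter because $qm\le K$. By Theorem \ref{th-con} the result is a PDA, and it meets the lower bound with equality. \hfill$\square$

\end{document}
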